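# How Much Can a Shared Prior Express? Kakeya-Type Constructions and Lower Bounds for Personalized Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many personalized federated learning methods let each client minimize its own loss plus a regularizer common to all clients. Ozkara, Girgis, Data and Diggavi unified such methods by reading the regularizer as a population prior. We study how far this unification extends, for squared loss, when a client has fewer samples than the model has parameters.

If the labels have a conditional density, every interpolating rule that meets a regularity condition is reproduced, to any tolerance and with probability $1-\epsilon$, by a finite Gaussian mixture prior. Picking the best-fitting model from a fixed list also suffices. The condition covers linear-regression rules that depend only on the solution set, and order-invariant, nondegenerate training of smooth two-layer networks. For a continuous rule on a compact set of datasets with bounded label density, at fixed dimension and tolerance, the list needs only $\exp(O(1/\epsilon))$ models.

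We prove a matching lower bound in linear regression with a positive continuous data density. It holds for every continuous interpolating rule under which no model is returned for all the datasets it fits. A regularizer that is a minimum of convex functions then needs $\exp(\Omega(1/\epsilon))$ of them, and an arbitrary regularizer must be optimized to accuracy $\exp(-\Omega(1/\epsilon))$. In noiseless regression, a shared regularizer can therefore approach the Bayes risk for every population with a density and finite variance, but exponentially many convex pieces are needed already for a mixture of two Gaussians.

## 1 Introduction

Which personalization algorithms can be explained by a prior? In the generative framework of Ozkara et al. [1], client models are drawn from a population with density $p$, and client $i$ computes

$$\widehat\theta_i\in\arg\min_z\ f_i(z)+R(z),\qquad R=-\log p,\tag{1}$$

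where $f_i$ is its local loss. Suitable populations recover $\ell_2$ regularization, clustered federated learning (FL) and shared representations [1, Section 3.6]. For linear regression with a Gaussian population, (1) is the posterior mean and so has optimal mean squared error (MSE) [1, Theorem 6].

Two questions remain. The first is whether the list of examples ends somewhere. The second is whether some $R$, not necessarily the true negative log-density, makes (1) optimal for a non-Gaussian population. In both, the difficulty is that one function $R$ must serve clients with different features.

We study these questions when a client has $n$ samples and the model has $d>n$ parameters. In linear regression, a set $E$ of models fits the data $(X,Y)$ exactly when $Y$ lies in its shadow $XE$. To imitate a learning rule, we place near each desired output a set whose shadow is large for the intended features and tiny for the others. Such sets are of Kakeya type. They exist, but their shadows shrink only logarithmically in the number of pieces. We show that this logarithm is the exact cost of imitation.

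**Contributions.**

- We show that every regular interpolating rule (Definition 1) is approximately of the form (1), provided the labels have a conditional density. For continuous rules on compact sets with bounded label density, a list of $K$ models fails with probability $O(1/\log K)$ (Theorem 1).
- For linear regression with a positive continuous data density, we prove the matching bound $\Omega(1/\log K)$. It applies to all continuous interpolating rules without an anchor (Definition 2), and to all regularizers with $K$ convex pieces. For arbitrary regularizers optimized to accuracy $\Delta$, the bound is $\Omega(1/\log(1/\Delta))$ (Theorem 2).
- For noiseless labels, we show that (1) can approach the Bayes risk for every population with a density and finite variance. For an unbalanced mixture of two spherical Gaussians of equal variance, with Gaussian features, excess MSE $\epsilon$ takes $\exp(\epsilon^{-\Theta(1)})$ convex pieces (Theorem 3).

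**Related Work.** Our results connect four lines of work.

*Personalized FL:* Choosing the best-fitting model from a shared list is the client step of clustered FL [2, 3]. Known lower bounds address minimax estimation error [4] and communication and oracle complexity [5]. We bound the expressive power of the objective itself.

*Regularizers and posterior means:* With Gaussian noise, the posterior mean solves a penalized least squares problem whose penalty may depend on the design [6]. The best affine estimator has a design-independent penalty [7]. Liu [8] shows that a nondegenerate, compactly supported prior admits no common exact penalty at two noise levels. Barriers for convex penalties in high dimension are proved in [9, 10], and correspond to $K=1$. To our knowledge, neither the approximation theorem nor a lower bound for general $K$ was known.

*Implicit regularization:* Vardi and Shamir [11] and Dauber et al. [12] give settings in which gradient methods are not characterized by a regularizer. Our construction shows that the picture changes for regular interpolating rules, once the regularizer may be nonconvex, may depend on the data distribution and may fail with small probability.

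*Geometric measure theory:* Sets with prescribed shadows come from the "Venetian blind" constructions of Davies [13] and Falconer [14]. Lemma 1 is a localized, quantitative and nonlinear version of these. Its digit expansion with slowly varying directions follows constructions of Besicovitch sets [15, 16]. The last step of our lower bound is the second-moment argument of Córdoba [17] and Mattila [18]. That argument concerns one set, whereas a regularizer ranks models and can use better-ranked ones to repair mistakes. We rule out such repairs by stopping at a critical sublevel set.

**Paper Organization.** Section 2 gives the setting and the approximation theorem. Section 3 gives the lower bound and its consequences for linear regression. Sections 4 and 5 contain the proofs. Appendix A lists the geometric facts we use.

## 2 Personalized Learning with a Shared Regularizer

Fix $1\le n<d$. A client holds a random dataset $s=(X,Y)$, with features $X=(x_1,\dots,x_n)$ and labels $Y\in\mathbb R^n$. The model $h(x,z)$, with parameter $z\in\mathbb R^d$, is of class $C^2$. Write

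$$F_X(z)=(h(x_j,z))_{j\le n},\qquad f_s(z)=\|Y-F_X(z)\|^2 .$$

The Jacobian in $z$ is $DF_X$, and $J^+$ is the pseudoinverse of a matrix $J$. Norms are Euclidean or operator norms, and $|A|$ is the Lebesgue measure of a set $A$.

A *regularizer* is a function $R:\mathbb R^d\to(-\infty,\infty]$. It may depend on the law of $s$, but not on $s$. It has *$K$ convex pieces* if it is the minimum of $K$ lower semicontinuous convex functions. A *codebook* of size $K$ is the special case where $R=0$ on $K$ points and $R=\infty$ elsewhere.

A *rule* is a map $g$ from datasets to parameters. For $\Delta\ge0$, a *$\Delta$-minimizer* is a point where $f_s+R$ is finite and at most $\Delta$ above its infimum. Given a tolerance $r>0$, we say that $R$ *misses* $g$ at $s$ if there is no $\Delta$-minimizer, or if one lies at distance more than $r$ from $g(s)$. For a set $\mathcal S$ of datasets, put

$$\mathrm{miss}_{r,\Delta}(R)=\Pr[\,s\in\mathcal S\text{ and }R\text{ misses }g\text{ at }s\,].$$

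Ties must count against $R$, since otherwise $R=0$ would explain every interpolating rule.

### 2.1 Regular Rules

**Definition 1.** A rule $g$ is *regular* on $\mathcal S$ if the following hold for all $s=(X,Y)$ and $s'=(X',Y')$ in $\mathcal S$.

1. It interpolates: $F_X(g(s))=Y$.
2. The matrix $J_s=DF_X(g(s))$ has rank $n$.
3. If $F_{X'}(g(s))=Y'$ and $DF_{X'}(g(s))$ vanishes on $\ker J_s$, then $g(s')=g(s)$.

The last condition asks that two datasets get the same output when their solution sets are tangent at the output of one of them.

**Proposition 1.** *An interpolating rule is regular on $\mathcal S$ in each of the following cases.*

*(a) Linear regression: $F_X(z)=Xz$, every $X$ in $\mathcal S$ has rank $n$, and $g(s)$ depends only on the solution set $L_s=\{z:Xz=Y\}$.*

*(b) Two-layer networks: $h(x,z)=\sum_l a_l\phi(\langle w_l,x\rangle+b_l)$ with $z=(a_l,w_l,b_l)_l$, where $\phi\in C^2$ and $\phi'>0$. The rule ignores the order of the samples. For each $s\in\mathcal S$, the vectors $(x_j,1)$ are linearly independent, and so are the vectors $u(x_j)=(a_l\phi'(\langle w_l,x_j\rangle+b_l))_l$ evaluated at $z=g(s)$.*

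### 2.2 Approximation by a Prior

**Theorem 1.** *Let $g$ be continuous and regular on a compact set $\mathcal S$. Suppose that $Y$ has a conditional density given $X$ that is bounded on $\mathcal S$. For every $r>0$ there is a constant $C$ such that, for every $K\ge2$, some codebook $R$ of size at most $K$ satisfies*

$$\mathrm{miss}_{r,K^{-2}}(R)\le \frac{C}{\log K}.$$

*The same bound holds for $\mathrm{miss}_{2r,0}(-\log p)$, where $p$ is the uniform mixture of spherical Gaussians of sufficiently small variance centered at the codewords.*

**Corollary 1.** *Let $g$ be Borel and regular on a Borel set of probability one, and let $Y$ have a conditional density given $X$. For all $r,\epsilon>0$ there is a finite Gaussian mixture $p$ such that, with probability at least $1-\epsilon$, every solution of (1) is within $r$ of $g(s)$.*

*Proof.* By Lusin's theorem, there is a compact set of probability at least $1-\epsilon/2$ on which $g$ is continuous and regular and the conditional density is bounded. Apply Theorem 1 with tolerance $r/2$. ∎

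**Remark 1 (Scope).** The features need not have a density, and their distribution may differ across clients, since the law of $s$ can be any mixture over clients. The constant $C$ depends on the model, the rule, $\mathcal S$, $r$ and the density bound, and can be very large. The theorem concerns expressive power and does not give an efficient algorithm.

## 3 Personalized Linear Regression

In this section $F_X(z)=Xz$, and $\mathcal D$ is the set of datasets with $\operatorname{rank}X=n$.

### 3.1 Lower Bound

**Definition 2.** A point $z$ is an *anchor* of $g$ if $g(X,Xz)=z$ for every $X$ of rank $n$.

An anchor is a global model that every client keeps whenever it fits the local data. Projection of a fixed global model onto $L_s$ has an anchor, and one convex piece approximates it arbitrarily well on compact sets. Rules without an anchor behave very differently.

**Theorem 2.** *Let $g$ be a continuous interpolating rule on $\mathcal D$ with no anchor. Suppose that $s$ has a positive continuous density on $\mathcal D$. There are a compact set $\mathcal S\subset\mathcal D$ and constants $r,c>0$ with the following properties.*

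*(a) Every regularizer with $K\ge2$ convex pieces has $\mathrm{miss}_{r,0}(R)\ge c/\log K$. This also holds if the loss $f_s$ is replaced by the constraint $Xz=Y$.*

*(b) Every regularizer has $\mathrm{miss}_{r,\Delta}(R)\ge c/\log(1/\Delta)$ for all $0<\Delta\le1/2$.*

The bounds persist when $\mathcal S$ is enlarged or $r$ is decreased.

**Corollary 2.** *Suppose in addition that $g(s)$ depends only on $L_s$. Uniformly over $K\ge2$ and $0\le\Delta\le1/2$,*

$$\inf_{R\text{ with }K\text{ convex pieces}}\mathrm{miss}_{r,\Delta}(R)=\Theta\!\left(\frac1{\log\min\{K,1/\Delta\}}\right).$$

*Proof.* For the upper bound, apply Theorem 1 with size $\lfloor\min\{K,1/\Delta\}^{1/2}\rfloor$. The bound is trivial if this number is less than 2. For the lower bound, combine both parts of Theorem 2. Part (a) applies because a lower semicontinuous $R$ that does not miss at accuracy $\Delta$ does not miss at accuracy $0$. ∎

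**Remark 2 (Selection versus quantization).** At fixed $r$, a constant number of models covers $g(\mathcal S)$. A client allowed to select among them in any way would never miss. The growth of $K$ as the failure probability falls comes entirely from selecting by training loss plus a shared penalty.

### 3.2 Approaching the Bayes Risk

Let the client's model $\theta$ be drawn from a population $\pi$, independently of $X$, and let $Y=X\theta$. The Bayes rule is $g(s)=\mathbb E[\theta\mid s]$. Define

$$\mathcal E(R)=\mathbb E\,\sup\{\|z-g(s)\|^2: z\text{ minimizes }f_s+R\},$$

where the supremum is taken to be $\infty$ if there is no minimizer. If the minimizer is almost surely unique, $\mathcal E(R)$ is its MSE minus the Bayes MSE. Let $\mathcal E_K$ be the infimum of $\mathcal E(R)$ over regularizers with $K$ convex pieces.

**Theorem 3.** *(a) If $\pi$ has a density and a finite second moment, and $X$ has rank $n$ almost surely, then $\mathcal E_K\to0$ as $K\to\infty$.*

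*(b) Let $X$ have i.i.d. standard Gaussian entries, and let*

$$\pi=q\,\mathcal N(\mu_1,\sigma_\theta^2I_d)+(1-q)\,\mathcal N(\mu_2,\sigma_\theta^2I_d),$$

*where $\mu_1\ne\mu_2$, $\sigma_\theta>0$ and $q\in(0,1)\setminus\{1/2\}$. There are $c,C,\gamma>0$, depending on $n,d,\pi$, such that for all $K\ge2$,*

$$\frac c{\log K}\le\mathcal E_K\le\frac C{(\log K)^\gamma}.$$

*Codebooks achieve both upper bounds.*

**Remark 3 (The exponent).** The Bayes rule in (b) has a closed form with two components, given in (9). Yet (1) needs at least $e^{c/\epsilon}$ convex pieces to come within $\epsilon$ of its MSE. Corollary 2 is sharp for the failure probability, but we do not determine the best exponent $\gamma$ for the MSE.

### 3.3 Connecting to Existing Methods

**Regularization and common representations:** The $\ell_2$ and $\ell_1$ penalties and the constraint to a shared subspace have one convex piece.

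**Clustered FL:** A list of $K$ models has $K$ convex pieces. So does joint maximization over the cluster label and the model under a mixture of $K$ log-concave densities. Corollary 2 says that, for the rules it covers, such richer clusters improve the failure probability of a plain list by at most a constant factor. The negative log-density of a soft Gaussian mixture is covered by Theorem 2(b), but not in general by Theorem 2(a).

**Learned regularizers:** A ReLU network of depth $D$ and width $W\ge2$ is affine on each of at most $(W+1)^{dD}$ polyhedra. Used as a regularizer in the setting of Theorem 2, it needs $D\log W=\Omega(1/\epsilon)$ to miss with probability at most $\epsilon$.

**Meta-learning:** Consider fine-tuning a two-layer network to zero loss by gradient flow from a shared initialization. Under the conditions of Proposition 1(b) and Corollary 1, this too is approximately an instance of (1).

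**Knowledge distillation:** A distillation penalty evaluated on a common dataset is a shared regularizer. One evaluated on the client's own features is not, and Theorem 2 does not restrict it.

## 4 Proofs and Additional Details for the Construction

### 4.1 Proof of Proposition 1

(a) In condition 3, the kernels of $X$ and $X'$ are nested and have equal dimension, so they coincide. The sets $L_s$ and $L_{s'}$ share the point $g(s)$, so they are equal.

(b) Write $\tilde x=(x,1)$. The gradient of $h(x,\cdot)$ in the first-layer parameters is the matrix $u(x)\tilde x^\top$. By the independence assumptions, the rank of $\sum_jc_ju(x_j)\tilde x_j^\top$ equals the number of nonzero $c_j$. This proves condition 2.

In condition 3, each row of $DF_{X'}(g(s))$ lies in the row space of $J_s$. Hence each $u(x_k')\tilde x_k'^\top$ is such a sum. It has rank one, because $(a_l)_l\ne0$ and $\phi'>0$. Therefore $\tilde x_k'$ is proportional to some $\tilde x_j$, which forces $x_k'=x_j$. The $x_k'$ are distinct, so $X'$ is a reordering of $X$. One network fits both datasets, so the labels agree as well. ∎

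### 4.2 A Codebook That Responds to One Tangent Space

**Lemma 1.** *There are constants $\Gamma_0,C_0$, depending only on $n,d$, with the following property. Let $\Gamma\ge\Gamma_0$ and $z_0\in\mathbb R^d$. Let $J_0\in\mathbb R^{n\times d}$ have rank $n$ and $\|J_0^+\|\le\Gamma$, and let $N$ be the orthogonal projector onto $\ker J_0$.*

*For every integer $M\ge1$ there is a set $\mathcal C$ of at most $8^{nM}$ points, all within $1/\Gamma$ of $z_0$, such that the following hold for every $F:\mathbb R^d\to\mathbb R^n$ whose Jacobian is bounded by $\Gamma$ and $\Gamma$-Lipschitz on the unit ball around $z_0$.*

*(a) If $\|F(z_0)-Y\|\le\Gamma^{-9}$ and $\|DF(z_0)-J_0\|\le\Gamma^{-9}$, then $\|F(z)-Y\|\le8^{-M}$ for some $z\in\mathcal C$.*

*(b) The set of $Y$ for which some $z\in\mathcal C$ satisfies both $\|F(z)-Y\|\le2\cdot8^{-M}$ and $\|DF(z)N\|\ge1/\Gamma$ has volume at most $C_0/M$.*

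*Proof.* Here $C$ denotes constants depending only on $n,d$, and $\Gamma_0$ is large compared with them.

**A path of right inverses.** Let the columns of $V$ be an orthonormal basis of $\ker J_0$. Choose a $C\Gamma^3$-Lipschitz path $T:\mathbb R\to\mathbb R^{(d-n)\times n}$ that vanishes outside $(1,2)$ and passes through all the matrices

$$\tau e_ae_b^\top,\qquad |\tau|\le d\Gamma^3,\quad a\le d-n,\quad b\le n.$$

Put $B(t)=J_0^++VT(t)$. Then $J_0B(t)=I$, and the norm and Lipschitz constant of $B$ are at most $C\Gamma^3$. We claim that

$$\|J\|\le\Gamma,\ \ \|JN\|\ge1/\Gamma\quad\Longrightarrow\quad JB(t)\text{ is singular for some }t\in[1,2].\tag{2}$$

If $JJ_0^+$ is singular, take $t=1$. Otherwise $U=(JJ_0^+)^{-1}JV$ has norm at least $\Gamma^{-3}$, so some entry satisfies $|U_{ba}|\ge1/(d\Gamma^3)$. When $T(t)=\tau e_ae_b^\top$,

$$\det(JB(t))=\det(JJ_0^+)\,(1+\tau U_{ba}).$$

This vanishes at $\tau=-1/U_{ba}$, which proves (2).

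**The codebook.** For $0\le k\le 3M$, put $B_k=B(k/M)$ and $\beta_k=1/M+2^{-k}$. Define $\ell_0=\Gamma^{-8}$ and $\ell_{k+1}=\frac12(1+\beta_k)\ell_k$. Since $\sum_{k<3M}\beta_k\le5$, we have $\ell_k\le e^5\Gamma^{-8}2^{-k}$.

For digits $\omega_0,\dots,\omega_{3M-1}\in\{-1,1\}^n$, let

$$z_{k+1}=z_k+\tfrac12\ell_kB_k\omega_k .$$

Let $\mathcal C$ consist of all the endpoints $z_{3M}$. Summing a geometric series gives

$$\|z_j-z_k\|\le C\Gamma^{-5}2^{-k}\qquad(j\ge k).\tag{3}$$

In particular, $\mathcal C$ lies within $1/\Gamma$ of $z_0$.

**Proof of (a).** By (3), $\|DF(z_k)-J_0\|\le C\Gamma^{-4}$ for every choice of digits. Put

$$A_k=DF(z_k)B_k=I+(DF(z_k)-J_0)B_k .$$

The second expression shows that

$$\|A_k-I\|\le C/\Gamma,\qquad\|A_{k+1}-A_k\|\le C\beta_k/\Gamma .$$

We choose the digits so that $u_k=A_k^{-1}(F(z_k)-Y)$ satisfies $\|u_k\|_\infty\le\ell_k$. This holds for $k=0$. Given $u_k$, let each coordinate of $\omega_k$ have the sign opposite to that of $u_k$, with either sign allowed at zero. Then $\|u_k+\frac12\ell_k\omega_k\|_\infty\le\ell_k/2$. By Taylor's theorem,

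$$F(z_{k+1})-Y=A_k(u_k+\tfrac12\ell_k\omega_k)+\xi_k,\qquad\|\xi_k\|\le C\Gamma^7\ell_k^2\le C\Gamma^{-1}2^{-k}\ell_k .$$

Multiplying by $A_{k+1}^{-1}$ gives

$$\|u_{k+1}\|_\infty\le\tfrac12\ell_k(1+C\beta_k/\Gamma)\le\ell_{k+1}.$$

At the last step, $\|F(z_{3M})-Y\|\le C\ell_{3M}\le8^{-M}$.

**Proof of (b).** Divide the digit sequences into $2^{nM}$ groups according to their first $M$ digits. We need only consider groups that contain a codeword $z^*$ with $\|DF(z^*)N\|\ge1/\Gamma$. For such a group, (2) gives $t\in[1,2]$ and a unit vector $v$ with

$$v^\top DF(z^*)B(t)=0 .$$

Let $k=\lfloor tM\rfloor\in[M,2M]$. Divide the group into $2^{n(k-M)}$ subgroups according to the first $k$ digits.

The codewords $z$ of one subgroup share the point $z_k$, and (3) gives $\|F(z)-F(z_k)\|\le2^{-k}$. The segment from $z_k$ to $z$ lies within $C\Gamma^{-5}2^{-M}$ of $z^*$. Therefore

$$\begin{aligned}|v^\top(F(z)-F(z_k))|&\le\sum_{j=k}^{3M-1}\tfrac12\ell_j\,\big|v^\top DF(z^*)(B_j-B(t))\omega_j\big|+C\Gamma^{-9}2^{-M-k}\\&\le C\Gamma^{-4}\sum_{j\ge k}2^{-j}\,\frac{j-k+1}M+C\Gamma^{-9}2^{-M-k}\ \le\ \frac{2^{-k}}M .\end{aligned}$$

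Also $8^{-M}\le2^{-k}/M$, because $k\le2M$. So the $2\cdot8^{-M}$-neighborhood of the image of the subgroup lies in a box with one side $O(2^{-k}/M)$ and $n-1$ sides $O(2^{-k})$. Each group thus contributes volume at most

$$2^{n(k-M)}\cdot C2^{-nk}/M=C2^{-nM}/M .$$

Summing over the groups completes the proof of Lemma 1. ∎

### 4.3 Proof of Theorem 1

Let $N_s$ be the orthogonal projector onto $\ker J_s$. Since $J_s$ has constant rank, $N_s$ and $J_s^+$ are continuous on $\mathcal S$. Choose $\Gamma\ge\Gamma_0$ so that, for all $s\in\mathcal S$, we have $\|J_s^+\|\le\Gamma$, and $DF_X$ is bounded by $\Gamma$ and $\Gamma$-Lipschitz on the ball of radius $1+\max_{\mathcal S}\|g\|$.

After increasing $\Gamma$, the following holds for all $s_0\in\mathcal S$, all $s=(X,Y)\in\mathcal S$ and all $z$:

$$\max\big\{\|z-g(s_0)\|,\ \|F_X(z)-Y\|,\ \|DF_X(z)N_{s_0}\|\big\}\le\frac1\Gamma\quad\Longrightarrow\quad\|z-g(s)\|\le r.\tag{4}$$

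Otherwise, take counterexamples with $\Gamma\to\infty$ and pass to a convergent subsequence. In the limit, $g(s_0)$ fits $s$, the matrix $DF_X(g(s_0))$ vanishes on $\ker J_{s_0}$, and $\|g(s_0)-g(s)\|\ge r$. This contradicts regularity.

The open sets

$$U(s_0)=\{s:\ \|F_X(g(s_0))-Y\|<\Gamma^{-9},\ \|DF_X(g(s_0))-J_{s_0}\|<\Gamma^{-9}\}$$

cover $\mathcal S$. Choose a finite subcover $U(s_1),\dots,U(s_L)$. For an integer $M$ with $8^M\ge2\Gamma$, apply Lemma 1 to each pair $(g(s_l),J_{s_l})$ to get a set $\mathcal C_l$. Let $R$ be the codebook on $\mathcal C=\bigcup_l\mathcal C_l$.

By Lemma 1(a), every $s\in\mathcal S$ has a codeword with loss at most $64^{-M}$. Hence every $64^{-M}$-minimizer $z$ satisfies $\|F_X(z)-Y\|\le2\cdot8^{-M}$. Suppose that such a $z$ belongs to $\mathcal C_l$ and that $\|z-g(s)\|>r$. By (4), $\|DF_X(z)N_{s_l}\|>1/\Gamma$. So $Y$ lies in the set described in Lemma 1(b) for $\mathcal C_l$ and $F_X$.

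Let $D$ bound the conditional density on $\mathcal S$. Conditioning on $X$, we obtain

$$\#\mathcal C\le L\,8^{nM},\qquad\mathrm{miss}_{r,64^{-M}}(R)\le C_0LD/M.\tag{5}$$

For large $K$, take $M=\lfloor n^{-1}\log_8(K/L)\rfloor$, so that $64^{-M}\ge K^{-2}$. The remaining values of $K$ are handled by enlarging $C$.

For the Gaussian mixture, constant factors in $p$ are irrelevant, so let

$$p_\tau(z)=\sum_{z'\in\mathcal C}e^{-\|z-z'\|^2/2\tau^2}.$$

We have $p_\tau\ge1$ on $\mathcal C$. As $\tau\to0$, $\sup p_\tau\to1$, and $p_\tau\to0$ uniformly outside any neighborhood of $\mathcal C$. Minimizers of $f_s-\log p_\tau$ exist by coercivity. Uniformly over $s\in\mathcal S$, they therefore lie within $o(1)$ of $\mathcal C$ and have loss at most $\min_{\mathcal C}f_s+o(1)$. For small $\tau$, each of them is within $r$ of a $K^{-2}$-minimizer of the codebook. This completes the proof of Theorem 1. ∎

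## 5 Proofs and Additional Details for Linear Regression

### 5.1 Proof of Theorem 2(a)

Constants in this proof may depend on $g$ and the data distribution, but not on $R$ or $K$.

**Step 1: A compact set of witnesses.** Call $(X,Xz)\in\mathcal D$ a *witness* for $z$ if $g(X,Xz)\ne z$. Every $z$ has a witness, since $g$ has no anchor.

Let $\mathcal O$ be the compact set of $n\times d$ matrices with orthonormal rows, and let $b=\max_{X\in\mathcal O}\|g(X,0)\|$. If $\|z\|>b$, any $X\in\mathcal O$ with $Xz=0$ gives a witness, and such an $X$ exists because $n<d$. By continuity and compactness, finitely many matrices give witnesses for all $z$ with $\|z\|\le b$. Hence there is a compact $\mathcal S\subset\mathcal D$ whose interior contains a witness for every $z\in\mathbb R^d$.

**Step 2: Local geometry.** For $w=(z,e)\in\mathbb R^d\times\mathbb R^n$, put

$$\Pi_Xw=Xz+e,\qquad H(w)=R(z)+\|e\|^2 .$$

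Minimizing $f_s+R$ is the same as minimizing $H$ subject to $\Pi_Xw=Y$. For the constrained version, replace $\|e\|^2$ by the function that is $0$ at $e=0$ and $\infty$ elsewhere. In both cases $H$ has $K$ convex pieces.

Take $z_0\in g(\mathcal S)$ and a witness $(X_0,X_0z_0)$ in the interior of $\mathcal S$. Let $a=g(X_0,X_0z_0)$ and $\rho=\|a-z_0\|/4$. Choose a closed Frobenius ball $\mathcal X$ around $X_0$, and a closed ball $W$ of radius at most $\rho$ around $(z_0,0)$, such that

$$(X,\Pi_Xw)\in\mathcal S\quad\text{and}\quad\|g(X,\Pi_Xw)-a\|\le\rho\qquad(X\in\mathcal X,\ w\in W).$$

The interiors of finitely many such balls $W_1,\dots,W_I$ cover $g(\mathcal S)\times\{0\}$. Denote the associated objects by $\mathcal X_i,a_i,\rho_i$, and set

$$\mathcal W=\bigcup_iW_i,\qquad A_i=\{(z,e)\in\mathcal W:\|z-a_i\|\le2\rho_i\}.$$

The sets $W_i$ and $A_i$ are at distance at least $\rho_i$. Choose $0<r\le\min_i\rho_i$ so small that $(z,Y-Xz)\in\mathcal W$ whenever $s\in\mathcal S$ and $\|z-g(s)\|\le r$. This is possible because $g$ interpolates.

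Let $\Pr_i$ and $\mathbb E_i$ refer to $X$ drawn uniformly from $\mathcal X_i$. For $w\ne0$ and $\delta>0$,

$$\Pr\nolimits_i[\|\Pi_Xw\|\le\delta]\le C(\delta/\|w\|)^n.\tag{6}$$

This is trivial if $\delta\ge\|w\|/2$. Otherwise, the event can occur for $w=(z,e)$ only if $\|z\|\ge c\|w\|$, since $X$ is bounded. Then (6) follows because $Xz/\|z\|$ has a uniformly bounded density.

**Step 3: The critical level.** Let $\mathcal H$ denote $n$-dimensional Hausdorff content (Appendix A). For compact $E$ and $w\in W_i$,

$$\Pr\nolimits_i[\Pi_Xw\in\Pi_X(E\cap A_i)]\le C\,\mathcal H(E).\tag{7}$$

To see this, cover $E\cap A_i$ by sets $U_j$ that meet it, and pick $w_j\in U_j\cap E\cap A_i$. The event implies $\|\Pi_X(w-w_j)\|\le C\operatorname{diam}U_j$ for some $j$. Now apply (6), using $\|w-w_j\|\ge\rho_i$.

The same covering shows that $|\Pi_XE|\le C\mathcal H(E)$ for every $X$ occurring in $\mathcal S$. Fix $c_0>0$ so small that $\mathcal H(E)<c_0$ has two consequences:

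- the probability in (7) is at most $1/2$;
- the set $\{s\in\mathcal S:Y\in\Pi_XE\}$ has volume at most $|\mathcal S|/2$.

Consider the compact sets $E_t=\{w\in\mathcal W:H(w)\le t\}$, and let

$$t^*=\inf\{t:\mathcal H(E_t)\ge c_0\}.$$

We have $t^*>-\infty$, since $H$ is bounded below on $\mathcal W$. If $t^*=\infty$, every dataset in $\mathcal S$ that is not missed has $Y\in\bigcup_t\Pi_XE_t$. Then at least half the volume of $\mathcal S$ is missed, and we are done.

Otherwise, put

$$E^+=E_{t^*}=\bigcap_{t>t^*}E_t,\qquad E^-=\bigcup_{t<t^*}E_t .$$

By Fact 1, $\mathcal H(E^+)\ge c_0$. Fix $i$ with $\mathcal H(E^+\cap W_i)\ge c_0/I$. By Fact 2, the set $E^+\cap W_i$ carries a probability measure $\nu$ that gives mass at most $Cu^n$ to every ball of radius $u$. On the other hand, monotone convergence gives

$$\Pr\nolimits_i[\Pi_Xw\in\Pi_X(E^-\cap A_i)]\le\tfrac12\qquad(w\in W_i).\tag{8}$$

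**Step 4: A set of missed datasets.** For $X\in\mathcal X_i$, define

$$G_X=\Pi_X(E^+\cap W_i)\setminus\Pi_X(E^-\cap A_i).$$

We claim that $s=(X,Y)$ belongs to $\mathcal S$ and is missed whenever $Y\in G_X$.

Write $Y=\Pi_Xw$ with $w=(z,e)\in E^+\cap W_i$. By Step 2, $s\in\mathcal S$ and $\|z-g(s)\|\ge2\rho_i>r$. Suppose that $s$ is not missed. Then $w$ is not a minimizer, and there is a minimizer $\widehat w=(\widehat z,\widehat e)$ with $\|\widehat z-g(s)\|\le r$. The choice of $r$ gives $\widehat w\in A_i$. Moreover $H(\widehat w)<H(w)\le t^*$, so $\widehat w\in E^-$. This contradicts $Y\in G_X$.

**Step 5: Its volume.** By (8) and Fubini's theorem, $\mathbb E_i\,\nu(\Pi_X^{-1}G_X)\ge1/2$.

Partition $\mathbb R^n$ into cubes $Q$ of side $\delta\le1/2$. Using (6) and summing over dyadic values of $\|w-w'\|$, we get

$$\mathbb E_i\sum_Q\nu(\Pi_X^{-1}Q)^2\le\iint\min\Big\{1,\frac{C\delta^n}{\|w-w'\|^n}\Big\}\,d\nu(w)\,d\nu(w')\le C\delta^n\log\frac1\delta .$$

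The set $G_X$ is a union of at most $K$ convex sets minus a union of at most $IK$ convex sets, all contained in a fixed ball. A cube that meets $G_X$ either lies inside $G_X$ or meets the boundary of one of these convex sets. By Fact 3, at most $\delta^{-n}(|G_X|+CK\delta)$ cubes meet $G_X$. The Cauchy–Schwarz inequality, applied over $X$ and these cubes, yields

$$\frac14\le C\,\big(\mathbb E_i|G_X|+CK\delta\big)\log\frac1\delta .$$

Take $\delta=c_1K^{-2}$ for a sufficiently small constant $c_1$. Then $\mathbb E_i|G_X|\ge c/\log K$. The density of $s$ is bounded below on $\mathcal S$, so Step 4 completes the proof. ∎

### 5.2 Proof of Theorem 2(b)

Let $\mathcal B$ be a closed ball containing all points within $r$ of $g(\mathcal S)$. If $R$ is identically infinite or unbounded below on $\mathcal B$, every dataset in $\mathcal S$ is missed. Assume that neither holds.

The losses $f_s$, $s\in\mathcal S$, are uniformly Lipschitz on $\mathcal B$. Partition $\mathcal B$ into at most $(C/\Delta)^d$ cells, on each of which every $f_s$ varies by at most $\Delta/2$. In each cell where $R$ takes a finite value, choose a point where $R$ is within $\Delta/2$ of its infimum on that cell. Let $R'$ equal $R$ at the chosen points and $\infty$ elsewhere. It has at most $(C/\Delta)^d$ convex pieces.

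Suppose that $R$ does not miss at $s\in\mathcal S$ with accuracy $\Delta$. Then the infimum of $f_s+R$ equals its infimum over $\mathcal B$, and hence

$$\min(f_s+R')\le\inf(f_s+R)+\Delta .$$

Every minimizer for $R'$ is therefore a $\Delta$-minimizer for $R$, and lies within $r$ of $g(s)$. Thus $\mathrm{miss}_{r,\Delta}(R)\ge\mathrm{miss}_{r,0}(R')$, and part (a) applies. ∎

### 5.3 Proof of Theorem 3

**Part (a).** Given $s$, the law of $\theta$ is the normalized restriction of the density of $\pi$ to $L_s$. So, on a Borel set of probability one, $g(s)$ lies in $L_s$ and depends only on $L_s$. It is regular by Proposition 1(a).

Suppose that $\mathcal S\subset\{\|g\|\le a\}$, where $a\ge1$. The codewords of Section 4.3 then have norm at most $2a$, so

$$\mathcal E(R)\le r^2+9a^2\Big(\mathrm{miss}_{r,0}(R)+\Pr[s\notin\mathcal S,\ \|g\|\le a]\Big)+9\,\mathbb E\big[\|g\|^2\mathbf 1_{\{\|g\|>a\}}\big].\tag{$*$}$$

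First choose $a$ large, using $\mathbb E\|g\|^2\le\mathbb E\|\theta\|^2<\infty$. Next choose $\mathcal S$ by Lusin's theorem, as in Corollary 1, so that it omits very little of the event $\{\|g\|\le a\}$. Finally take $r$ small and $K$ large. Each term in $(*)$ becomes arbitrarily small.

**Part (b), lower bound.** Gaussian conditioning gives

$$\begin{aligned}g(s)&=X^+Y+(I-X^+X)\big(\alpha\mu_1+(1-\alpha)\mu_2\big),\\ \frac\alpha{1-\alpha}&=\frac q{1-q}\exp\frac{\|X^+(Y-X\mu_2)\|^2-\|X^+(Y-X\mu_1)\|^2}{2\sigma_\theta^2}.\end{aligned}\tag{9}$$

This rule is continuous on $\mathcal D$, and $s$ has a positive continuous density there. We show that $g$ has no anchor.

Suppose that $z$ is an anchor, and put $v_j=\mu_j-z$. For $Y=Xz$, the weight $\alpha\in(0,1)$ depends only on $Q=X^+X$, which can be any orthogonal projector of rank $n$. The anchor condition reads

$$(I-Q)\big(\alpha v_1+(1-\alpha)v_2\big)=0\qquad\text{for all such }Q.\tag{10}$$

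If $0$ is not in the open segment between $v_1$ and $v_2$, some vector $v$ has $\langle v,v_1\rangle\ge0$ and $\langle v,v_2\rangle\ge0$, not both zero. Any $Q$ with $Qv=0$ then violates (10).

Hence $v_1=t_1e$ and $v_2=-t_2e$ for a unit vector $e$ and some $t_1,t_2>0$. Whenever $Qe\ne e$, equations (9) and (10) give

$$\frac{t_2}{t_1}=\frac q{1-q}\exp\frac{(t_2^2-t_1^2)\|Qe\|^2}{2\sigma_\theta^2}.$$

The quantity $\|Qe\|^2$ takes every value in $[0,1)$. It follows that $t_1=t_2$, and then that $q=1/2$, a contradiction. Theorem 2(a) now gives $\mathcal E_K\ge r^2c/\log K$.

**Part (b), upper bound.** We track the constants in Section 4.3. For large $b$, take $r=1/b$, $a=b^{1/4}$ and

$$\mathcal S=\{s\in\mathcal D:\ \|X\|\le b,\ \|X^+\|\le b,\ \|g(s)\|\le a\}.$$

This set is compact, because $Y=Xg(s)$. The conditional density on it is at most $D=O(b^n)$.

We check that (4) holds with $\Gamma=b^{O(1)}$. Under the hypothesis of (4), put

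$$X'=X-XN_{s_0},\qquad s'=(X',X'g(s_0)).$$

Then $\|X'-X\|\le1/\Gamma$, and the labels of $s$ and $s'$ differ by at most $3b/\Gamma$. If $\Gamma\ge3b$, the segment from $s$ to $s'$ stays in the part of $\mathcal D$ where $\|X\|,\|X^+\|\le2b$ and $\|Y\|\le2b^2$. By (9), the derivative of $g$ is at most $b^{O(1)}$ there, since $\alpha$ is the logistic function of an expression with polynomially bounded derivatives.

The matrix $X'$ has rank $n$ and vanishes on $\ker J_{s_0}$. So $L_{s'}=L_{s_0}$ and $g(s')=g(s_0)$. Therefore $\|z-g(s)\|\le b^{O(1)}/\Gamma$, which proves (4) when $\Gamma$ is a sufficiently large power of $b$.

Each set $U(s_0)$ contains a ball of radius $b^{-O(1)}$ around $s_0$, so we can take $L=b^{O(1)}$. By (5), some $M=b^{O(1)}$ gives a codebook with $\mathrm{miss}_{r,0}(R)\le1/b$ and $\log\#\mathcal C\le b^{O(1)}$.

The smallest singular value of $X$ is at least $n^{-1/2}$ times the least distance from a row to the span of the other rows. For Gaussian $X$, this and Markov's inequality give $\Pr[\max\{\|X\|,\|X^+\|\}>b]=O(1/b)$. Also

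$$\mathbb E\big[\|g\|^2\mathbf 1_{\{\|g\|>a\}}\big]\le\mathbb E\|\theta\|^4/a^2 .$$

Thus $(*)$ yields $\mathcal E(R)=O(b^{-1/2})$. Taking $b$ to be a small positive power of $\log K$ proves the bound for large $K$. The one-point codebook $\{0\}$ covers the remaining $K$ after enlarging $C$. This completes the proof of Theorem 3. ∎

## References

1. K. Ozkara, A. M. Girgis, D. Data, S. Diggavi. A generative framework for personalized learning and estimation: Theory, algorithms, and privacy. arXiv:2207.01771, 2022.
2. Y. Mansour, M. Mohri, J. Ro, A. T. Suresh. Three approaches for personalization with applications to federated learning. arXiv:2002.10619, 2020.
3. A. Ghosh, J. Chung, D. Yin, K. Ramchandran. An efficient framework for clustered federated learning. *NeurIPS*, 2020.
4. S. Chen, Q. Zheng, Q. Long, W. J. Su. Minimax estimation for personalized federated learning: An alternative between FedAvg and local training? arXiv:2103.01901, 2021.
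5. F. Hanzely, S. Hanzely, S. Horváth, P. Richtárik. Lower bounds and optimal algorithms for personalized federated learning. *NeurIPS*, 2020.
6. R. Gribonval, P. Machart. Reconciling "priors" and "priors" without prejudice? *NeurIPS*, 2013.
7. G. S. Alberti, E. De Vito, M. Lassas, L. Ratti, M. Santacesaria. Learning the optimal Tikhonov regularizer for inverse problems. *NeurIPS*, 2021.
8. K. Liu. Can one regularizer reproduce posterior means at two noise levels? arXiv:2609.13926, 2026.
9. M. Celentano, A. Montanari. Fundamental barriers to high-dimensional regression with convex penalties. *Ann. Statist.* 50, 2022.
10. B. Tan, A. Yang, C. Rush. Spectral dependence of convex regularization: Fundamental limits under right-rotationally invariant designs. arXiv:2608.07432, 2026.
11. G. Vardi, O. Shamir. Implicit regularization in ReLU networks with the square loss. *COLT*, 2021.
12. A. Dauber, M. Feder, T. Koren, R. Livni. Can implicit bias explain generalization? Stochastic convex optimization as a case study. *NeurIPS*, 2020.
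13. R. O. Davies. On accessibility of plane sets and differentiation of functions of two real variables. *Proc. Cambridge Philos. Soc.* 48, 1952.
14. K. J. Falconer. Sets with prescribed projections and Nikodym sets. *Proc. London Math. Soc.* 53, 1986.
15. E. Sawyer. Families of plane curves having translates in a set of measure zero. *Mathematika* 34, 1987.
16. U. Keich. On $L^p$ bounds for Kakeya's maximal function and the Minkowski dimension in $\mathbb R^2$. *Bull. London Math. Soc.* 31, 1999.
17. A. Córdoba. The Kakeya maximal function and the spherical summation multipliers. *Amer. J. Math.* 99, 1977.
18. P. Mattila. Orthogonal projections, Riesz capacities, and Minkowski content. *Indiana Univ. Math. J.* 39, 1990.
19. P. Mattila. *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge University Press, 1995.

## A Preliminaries on Hausdorff Content and Convex Sets

The $n$-dimensional Hausdorff content of $E\subset\mathbb R^k$ is

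$$\mathcal H(E)=\inf\Big\{\sum_j(\operatorname{diam}U_j)^n:\ E\subset\bigcup_jU_j\Big\},$$

where the infimum is over countable covers. It is monotone and subadditive, and it is unchanged if the $U_j$ are required to be open.

**Fact 1.** If compact sets $E_j$ decrease to $E$, then $\mathcal H(E)=\lim_j\mathcal H(E_j)$. This holds because every open cover of $E$ covers some $E_j$.

**Fact 2 (Frostman's lemma [19, Theorem 8.8]).** Let $E\subset\mathbb R^k$ be compact with $\mathcal H(E)>0$. There is a Borel probability measure on $E$ that gives mass at most $C_ku^n/\mathcal H(E)$ to every ball of radius $u>0$.

**Fact 3.** Let $A\subset\mathbb R^n$ be a convex subset of a ball of radius $b$, and let $0<\delta\le1$. The points within $\sqrt n\,\delta$ of the boundary of $A$ form a set of volume at most $C_{n,b}\,\delta$. This follows by integrating the surface areas of the inner and outer parallel bodies of $A$, since surface area is monotone under inclusion of convex bodies.
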